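# Prescribing the Conditioner of a Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical conditioner of a convex minimization problem is known to satisfy a starshapedness condition. We determine when this condition is also sufficient, for closed convex functions with a nonempty bounded solution set and for conditioners prescribed on $[0,1]$. Under a Hölderian bound at the origin, it is sufficient exactly when the space has dimension at least four. For a general bound, the answer in finite dimension involves a sharp integral test. In the plane, every conditioner is locally of class $W^{4/3,3/2}$ away from the origin, and neither index can be raised.

**Key Words.** Conditioners, growth functions, gages, starshaped functions, error bounds, solution sets, fractional Sobolev regularity.

## 1. Introduction

Let $f$ be a function with infimum $m_f$ and set of minimizers $S_f$. The distance from an approximate solution to $S_f$ is controlled by the canonical conditioner
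$$\mu_f(t):=\sup\{d(x,S_f): f(x)\le m_f+t\}.$$
Conditioners and their quasi-inverses, the growth functions, govern the stability estimates of Attouch–Wets (Ref. 1) and Penot (Ref. 2). Convexity restricts their shape. By Ref. 1, Proposition 5.2, for a unique minimizer, and Ref. 2, Proposition 2.2, in general, the canonical growth function of a convex function is starshaped; see also Ref. 3. For the conditioner, this says that $\mu_f(t)/t$ is nonincreasing.

We ask whether convexity imposes anything else. To our knowledge, this converse has not been studied. Up to a factor 2 the answer is negative, since one may pass to the least concave majorant, which is the conditioner of a radial function. The exact answer turns out to depend on the dimension.

We consider closed proper convex functions with a nonempty bounded solution set, on a Banach space of dimension $n\ge2$, and we prescribe the conditioner on $[0,1]$. Call admissible a continuous nonzero modulus $\mu$ for which $\mu(t)/t$ is nonincreasing. In Section 2, we give a necessary and sufficient condition for an admissible function to be a conditioner in dimension $n<\infty$; it does not depend on the norm. In Section 3, we show that all admissible functions below a given admissible $\bar\mu$ are conditioners if and only if either $n=\infty$, or
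$$4\le n<\infty\quad\text{and}\quad\int_0^1\bar\mu(t)^{(n-1)/2}\,\frac{dt}{t}<\infty .$$
In dimension three, all admissible functions of class $C^{1,\alpha}$ occur, but some of class $C^1$ do not. In Section 4, we prove that planar conditioners belong to $W^{4/3,3/2}_{\rm loc}(]0,\infty[)$ and that both indices are optimal. Section 5 shows that, in Euclidean spaces and for nearly quadratic growth, the threshold $n=4$ persists when the minimizer is required to be unique.

The closest phenomena that we know concern critical values of distance functions. Ferry (Ref. 4) found that their behavior changes in dimension four, and Fu (Ref. 5) and Rataj–Zajíček (Ref. 6) obtained sharp smallness properties in the plane. The sums of square roots in Section 4 are akin to those of Ref. 6. Here, however, all slopes have to be treated together, and the result is the regularity of a function. Lemma 3.1 is the Cantor set coding behind Whitney's example (Ref. 7), and the use of an outer parallel body in Theorem 2.1 goes back to Dudley (Ref. 8). Obstructions to representing a function as the supremum of a finite-dimensional smooth family were studied by Yomdin (Ref. 9). Planar convex functions with badly behaved sublevel sets were constructed, for another purpose, in Ref. 10.

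## 2. Admissible Functions and Concavity Defect

Throughout, $X$ is a real Banach space of dimension at least two, $B_X$ is its closed unit ball, and $|\cdot|$ is the Euclidean norm. We denote by $\Gamma(X)$ the set of closed proper convex functions $f:X\to\mathbb R\cup\{\infty\}$ for which $S_f$ is nonempty and bounded. We write
$$S_f(t):=\{x:f(x)\le m_f+t\},\qquad e(A,S):=\sup_{x\in A}d(x,S),$$
so that $\mu_f(t)=e(S_f(t),S_f)$.

A function $\mu:[0,1]\to\mathbb R_+$ is *admissible* if it is continuous, nondecreasing, and not identically zero, if $\mu(0)=0$, and if $\mu(t)/t$ is nonincreasing. It is *realized in* $X$ if $\mu=\mu_f$ on $[0,1]$ for some $f\in\Gamma(X)$. When $\mu$ is strictly increasing, the canonical growth function of such an $f$ equals $\mu^{-1}$ on $[0,\mu(1)[$, by Ref. 2, Lemma 2.2.

In finite dimension, the sublevel sets of $f\in\Gamma(X)$ are compact, and $\mu_f$ is admissible or zero on $[0,1]$. Indeed, if $y$ is a point of $S_f$ nearest to $x\in S_f(t)$ and $0<\lambda<1$, then $y+\lambda(x-y)$ belongs to $S_f(\lambda t)$ and is at distance $\lambda d(x,S_f)$ from $S_f$. Continuity at $0$ follows from compactness.

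Let $\mu$ be admissible, and put $\mu[s,t]:=(\mu(t)-\mu(s))/(t-s)$. Then
$$0\le\mu[s,t]\le\mu(t)/t,\qquad 0<s<t\le1. \tag{1}$$
Thus, $\mu$ is locally Lipschitzian on $]0,1]$, and its two monotonicity properties amount to $0\le t\mu'(t)\le\mu(t)$ a.e. We define the *concavity defect* of $\mu$ by
$$D(s,t)=D(t,s):=(t-s)\sup_{s<r<t}\big(\mu[r,t]-\mu[s,r]\big)_+,\qquad D(t,t):=0 .$$
It is the least nonnegative number such that, for all $\lambda\in[0,1]$,
$$\lambda\mu(s)+(1-\lambda)\mu(t)\le\mu(\lambda s+(1-\lambda)t)+\lambda(1-\lambda)D(s,t). \tag{2}$$
Adding an affine function to $\mu$ does not change $D$. By (1),
$$D(s,t)\le\mu(t)(1-s/t),\qquad s<t. \tag{3}$$

The first lemma reduces the construction of $f$ to a condition on pairs of levels.

**Lemma 2.1.** Let $\mu$ be admissible, and let $S\subset X$ be nonempty, closed, bounded, and convex. Let $A_t$, $0<t\le1$, be nonempty sets such that $e(A_t,S)=\mu(t)$ and
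$$e(\lambda A_s+(1-\lambda)A_t,S)\le\mu(\lambda s+(1-\lambda)t),\qquad s<t,\ 0<\lambda<1. \tag{4}$$
Then $\mu$ is realized by some $f$ with $S_f=S$.

**Proof.** Put $A_0:=S$. For $u\in B_{X^*}$, put $a(t):=\sup_{A_t}u-\sup_Su$. Then $a\le\mu$ and
$$\lambda a(s)+(1-\lambda)a(t)\le\mu(\lambda s+(1-\lambda)t).$$
For $s>0$ this follows from (4), and for $s=0$ from $(1-\lambda)\mu(t)\le\mu((1-\lambda)t)$.

Given finitely many levels $t_i$, the weights $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_it_i=r$ form a polytope whose vertices have at most two nonzero entries. Hence, $\sum\lambda_ia(t_i)\le\mu(r)$ for all such weights. Since
$$d(x,S)=\sup_{u\in B_{X^*}}\big(u(x)-\sup_Su\big),$$
we get $d(x,S)\le\mu(r)$ for every $(x,r)$ in the closed convex hull $K$ of $\bigcup_{0\le t\le 1}A_t\times\{t\}$.

The function $f(x):=\inf\{r:(x,r)\in K\}$ is closed and convex, with $m_f=0$ and $S_f=S$. Moreover, $A_t\subset S_f(t)\subset\{x:d(x,S)\le\mu(t)\}$ for $t\le1$. □

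**Remark 2.1.** If $\gamma:=\mu^{-1}$ exists and is $L$-Lipschitzian, one can take $f$ finite and Lipschitzian. Extend $\gamma$ to $\mathbb R_+$ with slope $L$. The infimal convolution of $f$ with $L\|\cdot\|$ lies between $\gamma(d(\cdot,S))$ and $f$, so it has the same solution set and the same conditioner on $[0,1]$.

**Lemma 2.2.** Let $\mu$ be admissible, and let $N$ be an equivalent norm on $X$. Suppose that there are $c>0$ and points $y_t$, $0<t\le1$, with $N(y_t)=1$ and
$$N(\lambda y_s+(1-\lambda)y_t)\le1-c\lambda(1-\lambda)D(s,t)$$
for all $s,t$ and all $\lambda\in[0,1]$. Then $\mu$ is realized in $X$.

**Proof.** Choose $R$ such that $N\le Rc\|\cdot\|$, and put
$$S:=\{x:N(x)\le R\},\qquad A_t:=Ry_t+\mu(t)B_X.$$
Using a functional which supports $S$ at $Ry_t$, we see that $e(A_t,S)=\mu(t)$. Let
$$y:=R(\lambda y_s+(1-\lambda)y_t),\quad m:=\lambda\mu(s)+(1-\lambda)\mu(t),\quad\delta:=\lambda(1-\lambda)D(s,t).$$
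Then $y+\delta B_X\subset S$, whence $e(y+mB_X,S)\le(m-\delta)_+$. By (2), condition (4) holds. □

If $z$ is a map into $\mathbb R^d$ with $|z|\le L$, its *lift* is
$$\hat z:=\big(z/L,\ (1-|z/L|^2)^{1/2}\big).$$
It takes values in the unit sphere of $\mathbb R^{d+1}$ and satisfies $|\hat z(s)-\hat z(t)|\ge|z(s)-z(t)|/L$. For Euclidean unit vectors $a,b$, we shall use
$$|\lambda a+(1-\lambda)b|\le1-\tfrac12\lambda(1-\lambda)|a-b|^2. \tag{5}$$

**Theorem 2.1.** Let $2\le n=\dim X<\infty$. An admissible function $\mu$ is realized in $X$ if and only if there is a bounded map $z:\,]0,1]\to\mathbb R^{n-1}$, not necessarily continuous, such that
$$|z(s)-z(t)|^2\ge D(s,t),\qquad s,t\in\,]0,1]. \tag{6}$$

**Proof.** Identify $X$ and $X^*$ with $\mathbb R^n$. Sufficiency follows from (5) and Lemma 2.2, with $N=|\cdot|$ and $y_t=\hat z(t)$.

Conversely, let $f$ realize $\mu$, and put $S:=S_f$, $M:=\mu(1)$. Choose $x_t\in S_f(t)$ with $d(x_t,S)=\mu(t)$, and write
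$$x_t=y_t+\mu(t)v_t,\qquad y_t\in S,\quad\|v_t\|=1.$$
Separating $S$ from the open ball with center $x_t$ and radius $\mu(t)$, we get $u_t\in X^*$ of norm one with $u_t(v_t)=1$ and $u_t(y_t)=\max_Su_t$. Thus, $w_t:=y_t+Mv_t$ maximizes $u_t$ on $K:=S+MB_X$. We have
$$u_t(x_s-y_t)=\mu(s)-u_t(y_t-y_s)-\mu(s)(1-u_t(v_s))\ge\mu(s)-u_t(w_t-w_s).$$

Let $r=\lambda s+(1-\lambda)t$, with $0<\lambda<1$. Since $\lambda x_s+(1-\lambda)x_t\in S_f(r)$ and $d(\cdot,S)\ge u_t(\cdot-y_t)$, the number
$$G:=\lambda\mu(s)+(1-\lambda)\mu(t)-\mu(r)$$
satisfies $G\le\lambda u_t(w_t-w_s)$. By symmetry, $G\le(1-\lambda)u_s(w_s-w_t)$. Dividing by $\lambda$ and $1-\lambda$, respectively, and adding, we obtain
$$D(s,t)\le u_t(w_t-w_s)+u_s(w_s-w_t),$$
where both terms on the right are nonnegative. Put $\tilde u_t:=u_t/|u_t|$ and $q_t:=w_t+\tilde u_t$. With $C:=\sup_t|u_t|$,
$$D(s,t)\le C\langle\tilde u_t-\tilde u_s,w_t-w_s\rangle\le(C/4)|q_t-q_s|^2 .$$

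The points $q_t$ lie on the boundary of the convex body $K+\{x:|x|\le1\}$. This boundary can be partitioned into finitely many pieces, each of which is bi-Lipschitz equivalent to a bounded subset of $\mathbb R^{n-1}$. Dilate these subsets, and translate them to mutual distance at least $M^{1/2}$. Since $D\le M$, the image $z(t)$ of $q_t$ satisfies (6). □

In particular, realizability in dimension $n$ does not depend on the norm, is preserved when $\mu$ is multiplied by a positive constant, and passes to higher finite dimensions.

## 3. Role of the Dimension

We need two elementary devices for building maps which satisfy (6).

**Lemma 3.1.** If $\theta d>1$, there is a bounded map $\zeta:[0,1]\to\mathbb R^d$ with $|\zeta(a)-\zeta(b)|\ge|a-b|^\theta$ for all $a,b$.

**Proof.** Fix an expansion in base $2^d$ of each $a$, and identify its digits with vectors $\epsilon_j(a)\in\{0,1\}^d$. Let $\rho:=2^{-d\theta}<1/2$ and $\zeta(a):=C\sum_{j\ge1}\rho^j\epsilon_j(a)$. If the expansions of $a$ and $b$ first differ at rank $j$, then
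$$|a-b|^\theta\le\rho^{j-1},\qquad|\zeta(a)-\zeta(b)|\ge C\rho^j(1-2\rho)/(1-\rho).$$
It suffices to take $C$ large. □

**Lemma 3.2.** Let $\mu$ be admissible, let $(J_k)$ be a countable partition of $]0,1]$, and let $\delta_k>0$ satisfy $\sum\delta_k^d<\infty$. Suppose that:

(a) for each $k$, some $z_k:J_k\to\mathbb R^d$ with $|z_k|\le\delta_k$ satisfies (6) on $J_k$;

(b) $D(s,t)\le\max(\delta_j,\delta_k)^2$ for $s\in J_j$, $t\in J_k$, $j\ne k$.

Then $\mu$ is realized in dimension $d+1$.

**Proof.** Cubes with summable volumes can be placed in a bounded set with disjoint interiors. To do so, round their sides up to powers of two, and insert them by decreasing size into a large dyadic cube. Apply this to cubes of side $4\delta_k$, and let $c_k$ be their centers. The map equal to $c_k+z_k$ on $J_k$ is bounded and satisfies (6). □

For the examples, we fix a smooth concave admissible function $\mu_0$ such that $\mu_0(t)\le t$ on $[0,1]$ and $\mu_0(t)=1/8+t/2$ on $[1/2,1]$. If $w$ vanishes on $[0,1/2]$ and has a small Lipschitz constant, then $\mu_0+w$ is admissible.

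The obstruction in dimension three is isoperimetric.

**Proposition 3.1.** Let $\mu_1$ be admissible and affine on an interval $[a,b]\subset\,]0,1]$, with $0<t\mu_1'(t)<\mu_1(t)$ there. There are $C^1$ functions $w\ge0$, supported in $[a,b]$ and of arbitrarily small $C^1$ norm, such that $\mu_1-w$ is admissible but is not realized in dimension two or three.

**Proof.** Put
$$g_j:=c\,2^{-j}(j+1)^{-3/2},\qquad h_j:=\epsilon\,2^{-j}(j+1)^{-2},\qquad j\ge0,$$
where $c>0$ is such that $\sum2^jg_j<b-a$. Build a Cantor set $E\subset[a,b]$ by removing an open gap of length $g_j$ from the middle of each of the $2^j$ intervals of stage $j$. On such a gap $]\alpha,\alpha+g_j[$, set
$$w(t):=h_j\sin^2(\pi(t-\alpha)/g_j),$$
and set $w=0$ elsewhere. Since $h_j/g_j\to0$, the function $w$ is $C^1$, with norm $O(\epsilon)$. Hence, $\mu:=\mu_1-w$ is admissible for small $\epsilon$.

If $s,t\in E$ lie on opposite sides of a gap of stage $j$, then (2), applied at the center of this gap, gives $D(s,t)\ge4h_j$.

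Suppose that a bounded map $z$ into $\mathbb R^2$ satisfies (6). Let $U$ be the open unit disk and $\rho_j:=h_j^{1/2}$. For an interval $I$ of stage $j$, put $Z_I:=z(E\cap I)$, and let
$$V_j:=\min_I\ \operatorname{area}(Z_I+\rho_jU)^{1/2},$$
the minimum being over the intervals of stage $j$. If $I',I''$ are the two children of $I$, the sets $Z_{I'}+\rho_jU$ and $Z_{I''}+\rho_jU$ are disjoint.

The Brunn–Minkowski inequality (Ref. 11) states that $\operatorname{area}^{1/2}$ is superadditive under the addition of nonempty bounded open subsets of $\mathbb R^2$. Writing $\rho_jU=\rho_{j+1}U+(\rho_j-\rho_{j+1})U$, we get
$$V_j\ge\sqrt2\,\big(V_{j+1}+\sqrt\pi\,(\rho_j-\rho_{j+1})\big).$$
As $\rho_{j+1}\le\rho_j/\sqrt2$, it follows that
$$2^{j/2}V_j\ge2^{(j+1)/2}V_{j+1}+(\sqrt2-1)\sqrt{\pi\epsilon}\,/(j+1).$$
Summation gives $V_0=\infty$, which contradicts the boundedness of $z$. □

**Theorem 3.1.** Let $X$ have dimension $n\ge2$, and let $\bar\mu$ be admissible. The following assertions are equivalent:

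(a) every admissible function $\mu\le\bar\mu$ is realized in $X$;

(b) either $n=\infty$, or $4\le n<\infty$ and $\int_0^1\bar\mu(t)^{(n-1)/2}\,dt/t<\infty$.

**Proof.** Put $t_k:=2^{-k}$ and $I_k:=\,]t_{k+1},t_k]$ for $k\ge0$. The integral in (b) is finite if and only if $\sum\bar\mu(t_k)^{(n-1)/2}$ is finite.

(b) ⇒ (a) Let $\mu\le\bar\mu$ be admissible, and let $\zeta$ be given by Lemma 3.1 with $d=3$, $\theta=1/2$. By (3),
$$D(s,t)\le2\mu(t_k)\,2^k|t-s|\le2\mu(t_k)\,|\zeta(2^ks)-\zeta(2^kt)|^2,\qquad s,t\in I_k. \tag{7}$$
Also, $D(s,t)\le\max(\mu(t_j),\mu(t_k))$ for $s\in I_j$, $t\in I_k$. If $4\le n<\infty$, Lemma 3.2 applies with
$$d=n-1,\qquad z_k(t)=(2\mu(t_k))^{1/2}\zeta(2^kt),\qquad\delta_k=C\mu(t_k)^{1/2},$$
for a large constant $C$.

Suppose now that $n=\infty$. Every infinite-dimensional Banach space contains a normalized basic sequence (Ref. 12, Theorem 1.a.5). Thus, there is a biorthogonal system $(e_{k,i},e^*_{k,i})$, $k\ge0$, $1\le i\le4$, with $\|e_{k,i}\|=1$ and $\sup\|e^*_{k,i}\|<\infty$. Define an equivalent norm by
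$$N(x):=\max\Big(\|x\|/4,\ \sup_k\Big(\sum_ie^*_{k,i}(x)^2\Big)^{1/2}\Big).$$
For $t\in I_k$, put $a_t:=\hat\zeta(2^kt)\in\mathbb R^4$ and $y_t:=\sum_ia_{t,i}e_{k,i}$. Then $\|y_t\|\le2$ and $N(y_t)=1$. By (5),
$$N(\lambda y_s+(1-\lambda)y_t)\le1-\tfrac12\lambda(1-\lambda)|a_s-a_t|^2$$
when $s,t$ belong to the same $I_k$. Otherwise, the left side is at most $\max(\lambda,1-\lambda)\le1-\lambda(1-\lambda)$. In view of (7) and of $D\le\mu(1)$, Lemma 2.2 applies.

(a) ⇒ (b) Let $n<\infty$. Apply Proposition 3.1 to $\mu_0$. The function $\bar\mu(1)(\mu_0-w)$ is admissible, lies below $\bar\mu(1)t\le\bar\mu(t)$, and is not realized when $n\le3$. Hence, $n\ge4$.

Next, put
$$\nu(t):=\tfrac12\big(\bar\mu(t)+\bar\mu(1)\,t/(1+t)\big),\qquad\nu_k:=\nu(t_k).$$
Then $\bar\mu/2\le\nu\le\bar\mu$ and $\nu_k/2<\nu_{k+1}<\nu_k$. Define an admissible function $\mu\le\nu$ by
$$\mu(t):=\max(\nu_{k+1},\ \nu_kt/t_k),\qquad t\in I_k. \tag{8}$$
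At $t_k$, its left slope is $\mu(t_k)/t_k$ and, for $k\ge1$, its right slope is $0$. Let $s=t_j<t=t_k$. Letting $r\uparrow t$ and $r\downarrow s$ in the definition of $D$, we obtain
$$D(s,t)\ge\mu(s)-s\mu(t)/t,\qquad D(s,t)\ge\mu(t)-\mu(s).$$
Adding these inequalities gives $D(t_j,t_k)\ge\frac14\max(\nu_j,\nu_k)$.

By (a) and Theorem 2.1, some bounded $z$ into $\mathbb R^{n-1}$ satisfies (6). The open balls with centers $z(t_k)$ and radii $\nu_k^{1/2}/4$ are disjoint and lie in a bounded set. Therefore, $\sum\nu_k^{(n-1)/2}<\infty$. □

**Corollary 3.1.** Let $0<\alpha\le1$.

(a) An admissible function with $\mu(t)=O(t^\alpha)$ at $0$ is realized in every Banach space of dimension at least four.

(b) An admissible function of class $C^{1,\alpha}$ on $[0,1]$ is realized in dimension three. Some admissible functions of class $C^1$ on $[0,1]$ are not.

**Proof.** For (a), take $\bar\mu(t)=Ct^\alpha$. In the first part of (b), we have $D(s,t)\le C|t-s|^{1+\alpha}$, so Lemma 3.1 with $d=2$, $\theta=(1+\alpha)/2$ provides $z$. The second part is Proposition 3.1 for $\mu_0$. □

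**Example 3.1.** For $a>0$, the function $\bar\mu(t)=(a-\log t)^{-a}$ is admissible, and the integral test reads $n>1+2/a$. Given an integer $m\ge4$, choose $a$ with $1+2/a=m-1/2$. The function (8) is then realized exactly in the dimensions $n\ge m$. So no single finite dimension suffices for all admissible functions.

## 4. Regularity in the Plane

Put $\Delta_h^2\mu(t):=\mu(t+h)-2\mu(t)+\mu(t-h)$. For $1<\sigma<2$ and $1\le q<\infty$, a Lipschitzian function $\mu$ belongs to $W^{\sigma,q}(]a,b[)$ if and only if
$$\iint_{a<t-h<t+h<b}|\Delta^2_h\mu(t)|^q\,h^{-1-\sigma q}\,dt\,dh<\infty; \tag{9}$$
see Ref. 13. This is equivalent to $\mu'\in W^{\sigma-1,q}(]a,b[)$.

We first count the oscillations of $\mu$ around a fixed slope $p$. Let $g(t):=\mu(t)-pt$. An interval $[c-h,c+h]$ is an *$\eta$-turn* of $g$ if the two numbers $g(c\pm h)-g(c)$ are both at least $\eta$ or both at most $-\eta$. Let $N_p(\eta)$ be the largest number of $\eta$-turns in $[a,b]$ with disjoint interiors. It is finite, by uniform continuity.

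**Lemma 4.1.** Let $\mu$ be admissible, and suppose that $z:[a,b]\to[0,L]$ satisfies (6) on $[a,b]\subset\,]0,1]$. There is an absolute constant $C$ such that, for all $p\in\mathbb R$ and $\Lambda>0$,
$$\sum_{k\in\mathbb Z:\ 2^{-k}\le\Lambda}2^{-k/2}N_p(2^{-k})\le C(L+\Lambda^{1/2}).$$

**Proof.** Let $s,t\in\,]a,b[$ be local maximizers of $g$, and let $r$ lie between them. We claim that
$$|g(s)-g(t)|\le D(s,t),\qquad g(s)-g(r)\le\tfrac54D(s,t). \tag{10}$$
Recall that $g$ and $\mu$ have the same defect. If $s<t$, then $g[s,r]\le0$ for $r$ near $s$, and letting $r\downarrow s$ gives $D(s,t)\ge g(t)-g(s)$. Letting $r\uparrow t$ gives $D(s,t)\ge g(s)-g(t)$ in the same way. The second inequality follows from the first and from (2).

Among $N_p(\eta)$ turns with disjoint interiors, at least half are of the same kind. If these are peaks, take a maximizer of $g$ in each. If they are valleys, take a maximizer of $g$ between each two consecutive midpoints. In both cases, we get a set $T(\eta)$ of at least $N_p(\eta)/2-1$ local maximizers with the following property: between any two distinct points $s,t\in T(\eta)$, there is some $r$ with $g(r)\le g(s)-\eta$.

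Take finitely many values of $k$, and enumerate the union of the corresponding sets $T(2^{-k})$ as $\tau_0,\dots,\tau_l$, in such a way that $z(\tau_j)$ is nondecreasing. Put $e_j:=z(\tau_j)-z(\tau_{j-1})$, so that $\sum e_j\le L$.

Let $\eta=2^{-k}$, let $\tau_\alpha,\tau_\beta\in T(\eta)$ with $\alpha<\beta$, and let $r$ lie between them with $g(r)\le g(\tau_\alpha)-\eta$. For some $i$ with $\alpha<i\le\beta$, the point $r$ lies between $\tau_{i-1}$ and $\tau_i$. By (10) and (6),
$$\eta\le\big(g(\tau_\alpha)-g(\tau_{i-1})\big)+\big(g(\tau_{i-1})-g(r)\big)\le\tfrac54\sum_{\alpha<j\le\beta}e_j^2 .$$
Hence, $\sum_{\alpha<j\le\beta}\min(1,\frac54e_j^2/\eta)\ge1$. Summing over the pairs of points of $T(\eta)$ which are consecutive in the enumeration, we get
$$N_p(2^{-k})\le4+2\sum_j\min\big(1,\tfrac54\,2^ke_j^2\big).$$
Finally, $\sum_{k\in\mathbb Z}2^{-k/2}\min(1,2^ke^2)\le Ce$ for every $e\ge0$. The resulting bound does not depend on the finite set of values of $k$. □

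**Theorem 4.1.** If $\dim X=2$ and $f\in\Gamma(X)$, then $\mu_f\in W^{4/3,3/2}_{\rm loc}(]0,\infty[)$.

**Proof.** After multiplying $f$ by a constant, it suffices to treat an admissible $\mu=\mu_f$ on $[a,b]\subset\,]0,1]$. Theorem 2.1 gives $z$ with values in some $[0,L]$. By (1), all slopes of $\mu$ on $[a,b]$ lie in $[0,\Lambda]$, where $\Lambda:=\mu(a)/a$.

Fix $h_0\in[1,2[$ and $\tau\in\mathbb R$. Let $\mathcal D$ be the family of those intervals
$$\tau+2h[j,j+1],\qquad h=2^{-m}h_0,\quad m\ge1,\quad j\in\mathbb Z,$$
which are contained in $[a,b]$. For $I=[c-h,c+h]\in\mathcal D$, put
$$\delta_I:=|\Delta^2_h\mu(c)|,\qquad\beta_I:=\delta_I/h .$$
Thus, $\beta_I$ is the distance between the slopes $\mu[c-h,c]$ and $\mu[c,c+h]$. Let $P_I\subset[0,\Lambda]$ be the middle half of the segment joining these slopes. It has length $\beta_I/2$, and $I$ is a $(\delta_I/4)$-turn of $\mu(t)-pt$ for every $p\in P_I$.

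Let
$$\mathcal D_k:=\{I\in\mathcal D:2^{-k}\le\delta_I/4<2^{-k+1}\}.$$
Since $\delta_I\le\Lambda h$, this family is finite, and it is empty unless $2^{-k}\le\Lambda$. Its minimal members for inclusion form a family $\mathcal M_k$ with disjoint interiors, so that
$$\sum_{I\in\mathcal M_k}1_{P_I}(p)\le N_p(2^{-k}).$$
Each $I\in\mathcal D_k$ contains some $I'\in\mathcal M_k$, and then $\beta_I\le2\beta_{I'}|I'|/|I|$. Summing over the dyadic ancestors of each $I'$, we get $\sum_{\mathcal D_k}\beta_I\le4\sum_{\mathcal M_k}\beta_I$. By Lemma 4.1,
$$\sum_{I\in\mathcal D}\delta_I^{1/2}\beta_I\le C\int_0^\Lambda\sum_k2^{-k/2}\sum_{I\in\mathcal M_k}1_{P_I}(p)\,dp\le C'\Lambda(L+\Lambda^{1/2}).$$

This bound is independent of $\tau$ and $h_0$. The average of the left side over $\tau\in[0,2h_0]$ is
$$\sum_{m\ge1}\frac1{2h^2}\int_{a+h}^{b-h}|\Delta_h^2\mu(t)|^{3/2}\,dt,\qquad h=2^{-m}h_0,$$
where the terms with $2h>b-a$ are omitted. Integration against $dh_0/h_0$ over $[1,2[$ yields (9) with $\sigma=4/3$, $q=3/2$. □

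**Corollary 4.1.** If $\dim X=2$ and $f\in\Gamma(X)$, then $\mu_f$ is differentiable outside a set of Hausdorff dimension at most $1/2$.

**Proof.** For $q>1$ and $0<\sigma q<1$, a function in $W^{\sigma,q}_{\rm loc}(\mathbb R)$ has Lebesgue points outside a set of dimension at most $1-\sigma q$ (Ref. 14, Chapters 5 and 6). Apply this to $\mu_f'$, with $\sigma=1/3$, $q=3/2$. □

By contrast, every null subset of $]1/2,1[$ is contained in the set of nondifferentiability of some Lipschitzian function (Ref. 15). Adding a small multiple of such a function to $\mu_0$ and using Corollary 3.1, we see that in dimension four a conditioner can be nondifferentiable at every point of any such set.

The next result shows that Theorem 4.1 is sharp.

**Proposition 4.1.** There is an admissible function, realized in dimension two, which does not belong to $W^{\sigma,q}_{\rm loc}(]0,1[)$ when $4/3<\sigma<2$ and $q\ge1$, nor when $\sigma=4/3$ and $q>3/2$.

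**Proof.** For $j\ge1$, put
$$\ell_j:=4^{-j},\qquad a_j:=3/5+\ell_j/3,\qquad J_j:=\,]a_j,a_j+\ell_j].$$
These intervals partition $]3/5,14/15]$. Put also
$$\tau_j:=4^{-j^2}/\pi,\qquad\beta_j:=j^{-4/3}(\tau_j/\ell_j)^{1/3}\le1,$$
$$w_j(x):=x(1-x)+\beta_j\tau_j\sin(x/\tau_j),\qquad0\le x\le1.$$
Then $w_j(0)=w_j(1)=0$ and $|w_j'|\le2$. For small $\epsilon\in\,]0,1[$, the function defined by
$$\mu(t):=\mu_0(t)+\epsilon\ell_jw_j((t-a_j)/\ell_j)\quad\text{on }J_j,\qquad\mu:=\mu_0\quad\text{elsewhere},$$
is admissible, with slopes in $[0,1]$.

Let $x<r<y$. In $w_j[r,y]-w_j[x,r]$, the parabola contributes $-(y-x)$, and the sine contributes at most $\min(2\beta_j,(y-x)\beta_j/\tau_j)$. Therefore, the defect of $w_j$ vanishes when $y-x\ge2\beta_j$, and it never exceeds $(y-x)^2\beta_j/\tau_j$.

If $0<y-x<2\beta_j$, the residues of $x$ and $y$ modulo $4\beta_j$, taken in $[0,4\beta_j[$, differ by at least $y-x$. Hence, (6) holds on $J_j$ for
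$$z_j(a_j+\ell_jx):=(\ell_j\beta_j/\tau_j)^{1/2}\,(x\bmod4\beta_j),$$
and $|z_j|\le4\ell_j^{1/2}\beta_j^{3/2}\tau_j^{-1/2}=4j^{-2}$.

For $s\in J_j$, $t\in J_k$, we have $D(s,t)\le|t-s|\le\frac43\max(\ell_j,\ell_k)$. On each of the remaining intervals $]0,3/5]$ and $]14/15,1]$, the function $\mu$ is concave. Lemma 3.2 now applies with $d=1$, with $\delta_j=4j^{-2}+2^{1-j}$, and with $\delta=1$ for these two intervals. So $\mu$ is realized in dimension two.

For $h\in[\tau_j,2\tau_j]$ and $x\in[2\tau_j,1-2\tau_j]$,
$$\Delta^2_hw_j(x)=-2h^2-2\beta_j\tau_j\big(1-\cos(h/\tau_j)\big)\sin(x/\tau_j).$$
Its absolute value is at least $(1-\cos1)\beta_j\tau_j$ when $\sin(x/\tau_j)\ge1/2$. For large $j$, such points $x$ form a set of measure at least $1/4$. Thus, $J_j$ contributes to (9) at least
$$c\,\ell_j\beta_j^q(\ell_j\tau_j)^{(1-\sigma)q}=c\,j^{-4q/3}\,\ell_j^{\,1+(2/3-\sigma)q}\,\tau_j^{(4/3-\sigma)q},$$
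with $c>0$ independent of $j$. This tends to infinity in both cases of the statement. □

## 5. Application to Problems with a Unique Solution

The solution sets produced by Lemma 2.2 have nonempty interior, whereas Ref. 1 deals with a single minimizer. The threshold $n=4$ is present in that setting as well. For an admissible $\mu$, consider the condition
$$|t\mu'(t)/\mu(t)-1/2|\le\epsilon\qquad\text{a.e.} \tag{11}$$
It expresses that the growth gage $\mu^{-1}$ is nearly quadratic.

**Theorem 5.1.** There is $\epsilon>0$ such that, for every finite $n\ge4$, each admissible function satisfying (11) is realized in the Euclidean space $\mathbb R^n$ by a Lipschitzian convex function with a unique minimizer. For $n=2$ or $n=3$, no $\epsilon>0$ has this property.

**Proof.** For the second assertion, replace a short arc of the graph of $t^{1/2}$ by its chord, and apply Proposition 3.1 on this chord.

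For the first assertion, let $\epsilon<1/2$. For $0<a<1$, the function
$$\phi_a(x):=(x^a-1)/(x-1),\qquad\phi_a(1):=a,$$
is decreasing on $]0,\infty[$. For $s<r<t$, condition (11) gives
$$\mu(t)\le\mu(r)(t/r)^{1/2+\epsilon},\qquad\mu(s)\le\mu(r)(s/r)^{1/2-\epsilon},$$
whence
$$\mu[r,t]-\mu[s,r]\le\frac{\mu(r)}r\big(\phi_{1/2+\epsilon}(t/r)-\phi_{1/2-\epsilon}(s/r)\big)\le2\epsilon\,\frac{\mu(s)}s. \tag{12}$$

If $t\ge2s$, then $t/r\ge\sqrt2$ or $s/r\le1/\sqrt2$. Since
$$\phi_{1/2}(\sqrt2)<1/2<\phi_{1/2}(1/\sqrt2),$$
the middle term of (12) is nonpositive for $\epsilon$ small enough, and then $D(s,t)=0$. If $s<t<2s$, then (12) gives $D(s,t)\le4\epsilon\mu(s)\log(t/s)$.

Let $\zeta$ be given by Lemma 3.1 with $d=3$, $\theta=1/2$. Let $u_t\in\mathbb R^4\subset\mathbb R^n$ be the value of $\hat\zeta$ at the fractional part of $\log_4t$. For an absolute constant $c>0$,
$$|u_s-u_t|^2\ge c\log(t/s),\qquad s<t<2s.$$
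Taking $8\epsilon\le c$, we obtain $D(s,t)\le\frac12\mu(s)|u_s-u_t|^2$ for all $s<t$.

Put $m:=\lambda\mu(s)+(1-\lambda)\mu(t)\le\mu(t)$. Then
$$|\lambda\mu(s)u_s+(1-\lambda)\mu(t)u_t|=\big(m^2-\lambda(1-\lambda)\mu(s)\mu(t)|u_s-u_t|^2\big)^{1/2}\le m-\lambda(1-\lambda)D(s,t).$$
By (2), Lemma 2.1 applies with $S=\{0\}$ and $A_t=\{\mu(t)u_t\}$. Since $\mu'\ge(1/2-\epsilon)\mu(1)$ a.e., Remark 2.1 provides a Lipschitzian function. □

## 6. Conclusions

For convex problems with a bounded solution set and a Hölderian error bound, the starshapedness found in Refs. 1 and 2 is the only constraint on the conditioner from dimension four on. Dimensions two and three carry additional constraints, and so does every finite dimension when the conditioner decays slowly enough at the origin.

Two questions remain open. Theorem 2.1 characterizes the conditioners in each finite dimension, but through the existence of an auxiliary map; in the plane, a condition on the counting functions $N_p$ alone would be preferable. For a unique minimizer, we have treated only nearly quadratic growth in Euclidean spaces, and the general answer may depend on the norm.
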